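# Convergence of Variational Inference by Comparing Two Rays

Claude

*Autonomous unpublished manuscript*

## Abstract

Bohara and Esposito (2025) obtained non-asymptotic rates for natural and Euclidean gradient descent on the negative Evidence Lower Bound (ELBO), when the posterior lies in the variational exponential family. Their argument passes through an integral representation of the objective and two-sided quadratic bounds. We prove the same rates, with the same constants, without either step and without a Taylor expansion. To compare the objective at two points, we slide both points to the optimum simultaneously and check the sign of one derivative. Their structural results follow in a few further lines. For natural gradient descent, the proof also gives a constant that is never larger and does not change under linear reparameterization.

## 1 Introduction

In variational inference (VI), the posterior

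$$p(z\mid x)=\frac{p(x,z)}{p(x)}$$

is replaced by a tractable density $q_\phi$, chosen by minimizing the negative ELBO $L(\phi)$ (Blei et al., 2017). For an exponential family, $L$ need not be convex in the natural parameter $\phi$, even when the family contains the posterior.

Bohara and Esposito (2025), cited below as [BE], showed that gradient methods have explicit rates in this setting nonetheless. Their main result is the set of guarantees in their Section 6, namely Theorems 7–8 and Corollaries 1–3. These bound both the distance to the optimum $\phi^*$ and the value of $L$. The distance bounds are immediate from the formula for $\nabla L$, so the work lies in the value bounds.

Every value bound has the form $L(\psi)\le C\,L(\phi)$. Such an inequality can be proved without estimating either side. The function

$$s\longmapsto C\,L\big(\phi^*+s(\phi-\phi^*)\big)-L\big(\phi^*+s(\psi-\phi^*)\big)$$

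vanishes at $s=0$, and for the constants in question its derivative on $[0,1]$ is nonnegative.

### 1.1 Contributions

1. We prove all the convergence guarantees of [BE] (Theorems 3 and 4) from the gradient formula (Lemma 1) and the comparison just described (Lemma 2).
2. We recover the remaining theorems of [BE] in a few lines (Theorems 1 and 2). They are not used for convergence.
3. We show that the same proof improves the constant for natural gradient descent. In two examples it gives $1$, while the constant of [BE] can be arbitrarily large (Section 7).

## 2 Related Work

### 2.1 Natural Gradients in Conjugate Models

The natural gradient is due to Amari (1998). In conjugate models it is a difference of natural parameters (Hoffman et al., 2013), so the recursion in Theorem 3 is well known. Mirror-descent analyses give rates for stochastic versions (Wu and Gardner, 2024; Guilmeau et al., 2026) and for the corresponding iteration on densities (Chopin et al., 2023). The spectral argument and optimal step in Theorem 4 are classical (Polyak, 1987). We claim no novelty for the distance bounds.

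### 2.2 Comparing Divergences

For the value bounds, [BE] apply the fundamental theorem of calculus twice, exchange the order of integration, and deduce quadratic bounds on $L$. They apply these at two iterates and eliminate the Euclidean distance. For natural gradient descent, their Appendix D.3 then iterates a one-step bound containing a condition number $\kappa_0$. As written, this gives $\kappa_0^k$ in place of the stated $\kappa_0$. The statement is correct, and we prove it.

The shortest earlier route we know to the quadratic bounds is Taylor's theorem with second-order remainder, used for exponential families by Li et al. (2025, Lemma 2.1). This removes the double integral, but one must still expand at two points, bound each value by a distance, and eliminate the distance. Lemma 2 replaces that detour by the fact that a function with nonnegative derivative is nondecreasing.

The ingredients of Lemma 2 have precedents. The derivative of a divergence along a ray appears in Nishiyama (2019, eq. (32)) and in Crucinio and Pathiraja (2026, proof of Proposition 3). Its integral is the canonical divergence of information geometry (Ay and Amari, 2015). Comparing divergences through Hessians underlies relative smoothness (Bauschke et al., 2017; Lu et al., 2018), and Lee and Ma (2026) compare divergences through their derivatives along an interpolation. Those comparisons concern different divergences at one pair of points, whereas ours concerns one divergence along two rays. The quadratic scaling in Theorem 3 is related to the triangle scaling property of Hanzely et al. (2018).

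## 3 Preliminaries

The objective is

$$L(\phi)=\mathbb E_{q_\phi}\big[\log q_\phi(z)-\log p(x,z)\big],\qquad \phi\in\Omega\subset\mathbb R^d .$$

**Definition 1 (Exponential family).** The variational densities are

$$q_\phi(z)=h(z)\exp\big(\langle\phi,T(z)\rangle-A(\phi)\big).$$

We write $\mu=\nabla A$ and $H=\nabla^2A$, and use the standard identity $\mu(\phi)=\mathbb E_{q_\phi}[T]$ (Wainwright and Jordan, 2008, Proposition 3.1).

**Assumption 1.** $A\in C^2(\Omega)$ and $H(\phi)\succ0$ on $\Omega$.

**Assumption 2.** $p(x,\cdot)=q_{\phi^*}$ for some $\phi^*\in\Omega$.

Assumption 2 uses the normalization of [BE, Theorem 1]. If only $p(\cdot\mid x)=q_{\phi^*}$ is assumed, everything below holds with $L+\log p(x)$ in place of $L$.

Two conventions are implicit in [BE]. The set $\Omega$ contains the segment from $\phi^*$ to each of its points, and an algorithm is considered for as long as its iterates remain in $\Omega$. We do not need $\Omega$ to be compact.

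**Definition 2 (Algorithms).** Natural gradient descent (NGD) and Euclidean gradient descent (GD) are, respectively,

$$\phi_{k+1}=\phi_k-\eta_kH(\phi_k)^{-1}\nabla L(\phi_k),\qquad \phi_{k+1}=\phi_k-\gamma_k\nabla L(\phi_k).$$

In both cases we set $\delta_k=\phi_k-\phi^*$.

## 4 Structure of the Negative ELBO

Both results of this section come from averaging the log-likelihood ratio

$$\log\frac{q_\phi}{q_{\phi^*}}=A(\phi^*)-A(\phi)+\langle T,\phi-\phi^*\rangle. \tag{1}$$

### 4.1 Bregman Form and Gradient

**Lemma 1 (Gradient formula; [BE, Theorem 1]).** The objective is the Bregman divergence $D_A(\phi^*\|\phi)$, that is,

$$L(\phi)=A(\phi^*)-A(\phi)+\langle\mu(\phi),\phi-\phi^*\rangle .$$

Its gradient is $\nabla L(\phi)=H(\phi)(\phi-\phi^*)$.

*Proof.* Average (1) under $q_\phi$ to get the first formula. Differentiating it gives $-\mu(\phi)+H(\phi)(\phi-\phi^*)+\mu(\phi)$. ∎

### 4.2 Monotonicity

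**Theorem 1 (Global lower bound; [BE, Theorem 2]).** For $\phi,\phi'\in\Omega$,

$$L(\phi')\ge L(\phi)+\langle\phi-\phi^*,\mu(\phi')-\mu(\phi)\rangle .$$

*Proof.* The right side is the average of (1) under $q_{\phi'}$. The left side minus the right side is therefore $D_{\mathrm{KL}}(q_{\phi'}\|q_\phi)\ge0$. ∎

## 5 Ray-wise Comparison

### 5.1 Fisher Information along a Ray

**Definition 3 (Ray-wise quantities).** For $\phi=\phi^*+\delta\in\Omega$ and $s\in[0,1]$, let

$$v_\delta(s)=\delta^\top H(\phi^*+s\delta)\,\delta .$$

Following [BE], let $\alpha(\phi)$ and $\beta(\phi)$ be the smallest and largest eigenvalues of $H$ over the segment $[\phi^*,\phi]$.

Thus $\alpha(\phi)$ and $\beta(\phi)$ are the extreme values of the positive continuous function $(s,u)\mapsto u^\top H(\phi^*+s\delta)u$ on the compact set $[0,1]\times\{\|u\|=1\}$. Hence $0<\alpha(\phi)\le\beta(\phi)<\infty$, and

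$$\alpha(\phi)\|\delta\|^2\le v_\delta(s)\le\beta(\phi)\|\delta\|^2\qquad(0\le s\le1). \tag{2}$$

### 5.2 Comparing Two Rays

An inequality between two of the functions $v_\delta$ passes directly to the objective.

**Lemma 2 (Comparison).** Let $\phi^*+\delta$ and $\phi^*+\varepsilon$ lie in $\Omega$. If $v_\varepsilon(s)\le C\,v_\delta(s)$ for all $s\in[0,1]$, then

$$L(\phi^*+\varepsilon)\le C\,L(\phi^*+\delta).$$

*Proof.* By Lemma 1 and the chain rule,

$$\frac{d}{ds}L(\phi^*+s\delta)=s\,v_\delta(s). \tag{3}$$

So $C\,L(\phi^*+s\delta)-L(\phi^*+s\varepsilon)$ has derivative $s\,\big(Cv_\delta(s)-v_\varepsilon(s)\big)\ge0$. It is zero at $s=0$, hence nonnegative at $s=1$. ∎

### 5.3 Two-sided Bounds

The other ray-wise results of [BE] also follow from (2) and (3). Section 6 does not use them.

**Theorem 2 (Ray-wise bounds; [BE, Theorems 3–6]).** Let $\phi=\phi^*+\delta\in\Omega$, $\alpha=\alpha(\phi)$ and $\beta=\beta(\phi)$. Then $0<\alpha\le\beta<\infty$, the map $s\mapsto\lambda_{\max}(H(\phi^*+s\delta))$ is continuous, and

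$$\frac\alpha2\|\delta\|^2\le L(\phi)=\int_0^1s\,\delta^\top H(\phi^*+s\delta)\,\delta\,ds\le\frac\beta2\|\delta\|^2 .$$

Moreover,

$$\alpha\|\delta\|^2\le\langle\nabla L(\phi),\delta\rangle\le\beta\|\delta\|^2,\qquad \frac{2\alpha}{\beta}L(\phi)\le\langle\nabla L(\phi),\delta\rangle\le\frac{2\beta}{\alpha}L(\phi).$$

*Proof.* Positivity and finiteness were shown in Section 5.1. The function of $(s,u)$ considered there is uniformly continuous, so its maximum over $u$ is continuous in $s$.

Integrating (3) gives the integral formula. By (2), both $2L(\phi)=\int_0^12s\,v_\delta(s)\,ds$ and $\langle\nabla L(\phi),\delta\rangle=v_\delta(1)$ lie in $[\alpha\|\delta\|^2,\beta\|\delta\|^2]$. Each is therefore at most $\beta/\alpha$ times the other. ∎

## 6 Convergence of the Two Gradient Methods

We now prove the main result under Assumptions 1–2. For each method, Lemma 1 gives the distance bound and one application of Lemma 2 gives the value bound.

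### 6.1 Natural Gradient Descent

**Theorem 3 (Rates for NGD; [BE, Theorem 7 and Corollaries 1–2]).** Put $t_k=\prod_{i<k}(1-\eta_i)$ and $\kappa_0=\beta(\phi_0)/\alpha(\phi_0)$.

(a) We have $\delta_k=t_k\delta_0$. In particular, a constant step $\eta\in(0,2)$ gives $\|\delta_k\|=|1-\eta|^k\|\delta_0\|$, and $\eta=1$ gives $\phi_1=\phi^*$.

(b) If every $\eta_i\in(0,1]$, then $\phi_k\in[\phi^*,\phi_0]$ and

$$L(\phi_k)\le\kappa_0\,t_k^2\,L(\phi_0).$$

For a constant step this reads $L(\phi_k)\le\kappa_0|1-\eta|^{2k}L(\phi_0)$.

(c) Under the hypothesis of (b),

$$\|\delta_k\|\le e^{-\sum_{i<k}\eta_i}\|\delta_0\|,\qquad L(\phi_k)\le\kappa_0\,e^{-2\sum_{i<k}\eta_i}L(\phi_0).$$

If $\eta_i=c/i$ for $i\ge1$, with $0<c<1$, these bounds are $O(k^{-c})$ and $O(k^{-2c})$.

*Proof.* (a) By Lemma 1, the update is $\delta_{k+1}=(1-\eta_k)\delta_k$.

(b) Here $t_k\in[0,1]$, so $\phi_k\in[\phi^*,\phi_0]$. By Definition 3 and (2),

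$$v_{\delta_k}(s)=t_k^2\,v_{\delta_0}(t_ks)\le\kappa_0\,t_k^2\,v_{\delta_0}(s). \tag{4}$$

Apply Lemma 2.

(c) Use $0\le1-\eta_i\le e^{-\eta_i}$ in (a) and (b), and note that $\sum_{i=1}^{k-1}1/i\ge\log k$. ∎

Parts (a) and (b) also give the ray invariance of [BE, Lemma 2]. For steps larger than $1$, the word "segment" in that lemma must be read as "line", since the iterate passes $\phi^*$.

### 6.2 Euclidean Gradient Descent

**Theorem 4 (Rates for GD; [BE, Theorem 8 and Corollary 3]).** Fix $k$, write $\alpha=\alpha(\phi_k)$ and $\beta=\beta(\phi_k)$, and let $0<\gamma_k<2/\beta$. Then

$$\rho_k:=\max\{|1-\gamma_k\alpha|,\,|1-\gamma_k\beta|\}<1,$$

and

$$\|\delta_{k+1}\|\le\rho_k\|\delta_k\|,\qquad L(\phi_{k+1})\le\frac{\beta(\phi_{k+1})}{\alpha(\phi_k)}\,\rho_k^2\,L(\phi_k).$$

The factor $\rho_k$ is smallest at $\gamma_k=2/(\alpha+\beta)$, where it equals $(\beta-\alpha)/(\beta+\alpha)$.

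*Proof.* By Lemma 1, $\delta_{k+1}=(I-\gamma_kH(\phi_k))\delta_k$. This matrix is symmetric, with eigenvalues in $[1-\gamma_k\beta,\,1-\gamma_k\alpha]\subset(-1,1)$. Hence $\rho_k<1$ and $\|\delta_{k+1}\|\le\rho_k\|\delta_k\|$. By (2),

$$v_{\delta_{k+1}}(s)\le\beta(\phi_{k+1})\,\rho_k^2\|\delta_k\|^2\le\frac{\beta(\phi_{k+1})}{\alpha}\,\rho_k^2\,v_{\delta_k}(s),$$

and Lemma 2 gives the value bound. Finally,

$$(\alpha+\beta)\rho_k\ge\beta(1-\gamma_k\alpha)-\alpha(1-\gamma_k\beta)=\beta-\alpha,$$

with equality at $\gamma_k=2/(\alpha+\beta)$. ∎

## 7 Examples

Let $\phi_0\ne\phi^*$. Inequality (4) only compares a value of $v_{\delta_0}$ with a value farther along the ray. Theorem 3 therefore holds, with the same proof, when $\kappa_0$ is replaced by

$$K=\max_{0\le r\le s\le1}\frac{v_{\delta_0}(r)}{v_{\delta_0}(s)}\le\kappa_0 .$$

An invertible linear change of the natural parameter leaves $v_{\delta_0}$ unchanged, and hence also $K$.

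### 7.1 Bernoulli Family

Here $A(\phi)=\log(1+e^\phi)$ and $H(\phi)=1/(4\cosh^2(\phi/2))$. Start at $\phi_0=0$, with $\phi^*\neq0$. Then $\kappa_0=\cosh^2(\phi^*/2)$, which grows exponentially in $|\phi^*|$. However, $H$ increases along the ray from $\phi^*$ to $0$, so $K=1$. For steps in $(0,1]$ we obtain $L(\phi_k)\le t_k^2L(\phi_0)$.

### 7.2 Gaussian Family with Fixed Covariance

For covariance $\Sigma$ and $T(z)=z$, we have $H\equiv\Sigma$. Thus $\kappa_0$ is the condition number of $\Sigma$, while $v_{\delta_0}$ is constant and $K=1$. The bound $L(\phi_k)\le t_k^2L(\phi_0)$ is then an equality, because $L(\phi^*+\delta)=\frac12\delta^\top\Sigma\delta$.

## 8 Conclusion

The convergence guarantees of [BE] follow from the identity $\nabla L(\phi)=H(\phi)(\phi-\phi^*)$ and a first-derivative comparison along two rays. The three-point identity, the integral representation and the quadratic bounds are not needed for them. Like the original argument, this one requires exact gradients and a posterior inside the variational family.
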